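# Closure-Free Calculus of Convex Integral Functions and Reflexivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conjugate of a convex integral function $I_f$ is the weak\* closure of a continuous infimal convolution. We ask how much this closure adds when the functions being integrated may have no continuity point. Suppose that the space is separable and reflexive, that the integrand has a weakly integrable affine minorant, and that the domain of $I_f$ affinely spans the space. We prove that the convolution, taken with weak integrals, equals the conjugate on the interior of the domain of the latter. Consequently, for $\varepsilon>0$, every interior point of an $\varepsilon$-subdifferential of $I_f$ is a weak integral of approximate subgradients. The equality characterizes reflexivity among separable Banach spaces. In the reflexive case, when that interior is nonempty, we also give a necessary and sufficient condition on the integrand. In infinite dimension, neither boundary points nor attainment can be recovered in general.

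*Keywords:* Convex integral functions, continuous infimal convolution, approximate subdifferentials, weak integrals, reflexivity.

*2020 Mathematics Subject Classification:* 49J52, 28B20, 46B10, 46G10.

## 1. Introduction

Let $X$ be a separable Banach space, $(T,\mathcal E,\mu)$ a complete $\sigma$-finite measure space, and $f:T\times X\to\mathbb R\cup\{+\infty\}$ a convex normal integrand. We write $f_t:=f(t,\cdot)$ and
$$I_f(x):=\int_Tf_t(x)\,d\mu .$$
Suppose that $I_f$ is proper and that $f$ has an integrable affine minorant. Hantoute and Jourani [7, Theorems 4.2 and 4.7, Corollary 4.4], working more generally in Suslin spaces, extended the Hiriart-Urruty–Phelps sum rule to $I_f$. Written with weak integrals, their formulas are
$$\partial_\varepsilon I_f(x)=\operatorname{cl}^{w^*}W_\varepsilon(x)\quad(\varepsilon>0),\qquad (I_f)^*=\operatorname{cl}^{w^*}\Phi_f, \tag{1}$$
where
$$W_\varepsilon(x):=\bigcup\Big\{\texttt{w-}\!\int_T\partial_{\varepsilon(t)}f_t(x)\,d\mu:\ \varepsilon(\cdot)\ge0,\ \int_T\varepsilon(t)\,d\mu\le\varepsilon\Big\}$$
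and $\Phi_f$ is the continuous infimal convolution
$$\Phi_f(x^*):=\inf\Big\{\int_Tf_t^*(\gamma(t))\,d\mu:\ \gamma\in L^1_w(T,X^*),\ \int_T\gamma\,d\mu=x^*\Big\}. \tag{2}$$

The results known to us that remove these closures for general $\mu$ force almost every $f_t$ to have a continuity point. In [7], the functional $\tilde I_f(z):=\int_Tf_t(z(t))\,d\mu$ is assumed continuous at a constant function of $L^\infty(T,X)$, for the Mackey or the norm topology. Correa, Hantoute and Pérez-Aros [2, Theorem 2] need only that $I_f$ and each $f_t$ be continuous somewhere. Except in the Mackey case, the resulting formulas contain a normal set to $\operatorname{dom}I_f$. See also [3], [6] and [8].

In $\mathbb R^n$, finiteness of $I_f$ makes almost every $f_t$ continuous. In infinite dimension it does not, as the Hardy–Littlewood maximal function shows (Example 4.1). This suggests a question that we have not found in the literature: *what do the closures in (1) add when one only knows that $\operatorname{dom}I_f$ is large?*

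Our answer is that, in reflexive spaces, they act only at the boundary. If $X$ is reflexive and
$$\operatorname{aff}(\operatorname{dom}I_f)=X, \tag{3}$$
then (Theorem 4.2)
$$(I_f)^*=\Phi_f\quad\text{on }\operatorname{int}\operatorname{dom}(I_f)^*, \tag{4}$$
and consequently
$$\operatorname{int}\partial_\varepsilon I_f(x)\subset W_\varepsilon(x)\subset\partial_\varepsilon I_f(x)\qquad(x\in\operatorname{dom}I_f,\ \varepsilon>0). \tag{5}$$
No normal set appears. Condition (3) holds when $I_f$ is continuous somewhere, and also when $\operatorname{dom}I_f$ is, for instance, the positive cone of $L^2$. Formula (4) is empty unless some linear perturbation of $I_f$ is coercive. In that case, still for reflexive $X$, Theorem 4.3 gives a necessary and sufficient condition for (4) in terms of $\tilde I_f$.

In every nonreflexive separable Banach space, (4) fails for some finite coercive $I_f$ (Theorem 5.2). In every infinite-dimensional separable reflexive space, there are finite integral functions for which $W_\varepsilon(0)$ is an open ball, and others for which the infimum in (2) is never attained (Theorem 5.3). The stronger conclusions of [2, Theorem 2] therefore do not survive without continuity of the $f_t$'s. Weak integrals are also essential: (4) is false for strong ones, although both lead to the same closure.

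The main difficulty is that (3) controls selections only in the Pettis norm, which is incomplete [10]. The successive corrections in the proof of Banach's open mapping theorem may then have no limit. We concentrate each correction on a small set, in the manner of needle variations in control theory, using Uhl's approximate form of Lyapunov's theorem [14]. This forces pointwise convergence.

Section 2 fixes the notation, and Section 3 carries out the iteration. Section 4 contains the formulas. Section 5 treats reflexivity and sharpness.

## 2. Notation and preliminary results

Throughout, $X$ is a real separable Banach space with closed unit ball $B_X$. Interiors and closures refer to the norm topology, and $\operatorname{aff}$ is the algebraic affine hull. The closure of a function is its lower semicontinuous (lsc) hull. We denote by $\Gamma_0(X)$ the set of proper lsc convex functions. For $\varphi\in\Gamma_0(X)$,
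$$\partial_\varepsilon\varphi(x)=\{x^*:\varphi(x)+\varphi^*(x^*)\le\langle x^*,x\rangle+\varepsilon\}.$$
We call $\varphi$ *coercive* if $\varphi\ge r\|\cdot\|-R$ for some $r,R>0$, that is, if $0\in\operatorname{int}\operatorname{dom}\varphi^*$.

The space $L^1_w(T,X^*)$ consists of the functions $\gamma:T\to X^*$ such that $\langle\gamma(\cdot),x\rangle\in L^1(T)$ for all $x\in X$. By the closed graph theorem,
$$\|\gamma\|_w:=\sup_{x\in B_X}\int_T|\langle\gamma(t),x\rangle|\,d\mu<+\infty .$$
The weak integral $\int_T\gamma\,d\mu\in X^*$ is the functional $x\mapsto\int_T\langle\gamma(t),x\rangle\,d\mu$. The set $\texttt{w-}\!\int_TF\,d\mu$ consists of the weak integrals of the selections of $F$ in $L^1_w(T,X^*)$. On the Bochner space $L^1(T,X^*)$ we have $\|\cdot\|_w\le\|\cdot\|_1$, and the weak and strong integrals agree.

A *convex normal integrand* is an $\mathcal E\otimes\mathcal B(X)$-measurable function $f$ with $f_t\in\Gamma_0(X)$ for all $t$. We use the following assumption.

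**(H)** *$\operatorname{dom}I_f\ne\emptyset$, and there are $a\in L^1_w(T,X^*)$ and $\beta\in L^1(T)$ with $f_t\ge\langle a(t),\cdot\rangle+\beta(t)$ for a.e. $t$.*

Under (H), the functional
$$J(\gamma):=\int_Tf_t^*(\gamma(t))\,d\mu$$
is well defined on $L^1_w(T,X^*)$, with values in $\mathbb R\cup\{+\infty\}$. The function $\Phi_f$ is convex, and $\Phi_f\ge(I_f)^*$ by Fenchel's inequality. We write $\Phi^s_f$ for the infimum (2) restricted to $L^1(T,X^*)$.

**Lemma 2.1.** *If $I_f$ is real-valued, then (H) holds.*

*Proof.* Fix a positive $\eta\in L^1(T)$. The multifunction $t\rightrightarrows\partial_{\eta(t)}f_t(0)$ has a.e. nonempty values and a measurable graph in $T\times(X^*,w^*)$. It has a measurable selection $a$ by [1, Theorem III.22]. The inequalities $\pm\langle a(t),x\rangle\le f_t(\pm x)-f_t(0)+\eta(t)$ show that $a\in L^1_w(T,X^*)$. They also give (H) with $\beta(t)=f_t(0)-\eta(t)$. □

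Let $L^\infty_\pi(T,X)$ be the space of functions
$$z(t)=\sum_n\phi_n(t)y_n,\qquad \phi_n\in L^\infty(T),\quad y_n\in X,\quad \sum_n\|\phi_n\|_\infty\|y_n\|<+\infty,$$
and let $\|z\|_\pi$ be the infimum of the last sum over all representations of $z$. Then
$$\int_T|\langle\gamma(t),z(t)\rangle|\,d\mu\le\|\gamma\|_w\|z\|_\pi\qquad(\gamma\in L^1_w(T,X^*)). \tag{6}$$
In particular, (H) makes $\tilde I_f$ well defined on this space.

We say that $f$ is *normalized* if $f_t(0)=0$ a.e. and $J(0)<+\infty$. In that case $f_t^*\ge0$ a.e. Under (H), choose $x_0\in\operatorname{dom}I_f$, discard a negligible set, and put
$$\hat f_t(x):=f_t(x_0+x)-f_t(x_0)-\langle a(t),x\rangle .$$
This integrand is normalized, and $\operatorname{dom}I_{\hat f}=\operatorname{dom}I_f-x_0$. With $\bar a:=\int_Ta\,d\mu$, we have
$$\Phi_{\hat f}(x^*)=\Phi_f(x^*+\bar a)-\langle x^*+\bar a,x_0\rangle+I_f(x_0),$$
and the same relation links $(I_{\hat f})^*$ to $(I_f)^*$. Thus (3) and (4) are unaffected by normalization.

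When $X$ is reflexive, the dual of $L^1(T,X^*)$ is $L^\infty(T,X)$, and we use two classical results. The first is Rockafellar's conjugacy theorem ([11]; see [7, Proposition 2.3]): for normalized $f$ and $z\in L^\infty(T,X)$,
$$\sup_{\gamma\in L^1(T,X^*)}\Big\{\int_T\langle\gamma,z\rangle\,d\mu-J(\gamma)\Big\}=\tilde I_f(z). \tag{7}$$

The second is Grothendieck's isometry $(Y\hat\otimes_\varepsilon Z)^*=Y^*\hat\otimes_\pi Z^*$, valid when $Y^*$ has the Radon–Nikodým property and $Z^*$ has the approximation property [13, Theorem 5.33]. Take $Y=X^*$ and $Z=L^1(T)$, so that the injective norm is $\|\cdot\|_w$. It follows that, for $z\in L^\infty(T,X)$,
$$\|z\|_\pi=\sup\Big\{\int_T\langle\gamma,z\rangle\,d\mu:\ \gamma\in L^1(T,X^*),\ \|\gamma\|_w\le1\Big\}, \tag{8}$$
where $\|z\|_\pi:=+\infty$ outside $L^\infty_\pi(T,X)$. Only Theorem 4.3 uses (8).

The first assertion of the next lemma is the reflexive case of (1).

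**Lemma 2.2.** *Let $X$ be reflexive and $f$ normalized. Then $I_f\in\Gamma_0(X)$ and $\operatorname{cl}\Phi^s_f=\operatorname{cl}\Phi_f=(I_f)^*$. If $\Phi_f$ is bounded above on a nonempty open set, then (4) holds.*

*Proof.* By (7) with constant $z$, the function $I_f$ is the conjugate of the nonnegative proper convex function $\Phi_f^s$. Biconjugation and the inequalities $(I_f)^*\le\Phi_f\le\Phi^s_f$ give the first assertion.

Under the additional assumption, $\Phi_f$ is continuous on the nonempty set $\operatorname{int}\operatorname{dom}\Phi_f$, and so agrees there with its closure. Since $\operatorname{dom}\Phi_f$ is convex,
$$\operatorname{int}\operatorname{dom}(I_f)^*\subset\operatorname{int}\operatorname{cl}\operatorname{dom}\Phi_f=\operatorname{int}\operatorname{dom}\Phi_f. \qquad\square$$

## 3. Convex integral functionals and weak integrals

Reflexivity is not used in this section. We split $T$ into a nonatomic part $T_0$ and at most countably many atoms, each of finite measure. We also fix a positive $\eta\in L^1(T)$ with $\int_T\eta\,d\mu\le1$.

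The following lemma is a version of Uhl's argument [14] that keeps track of $\|\cdot\|_w$.

**Lemma 3.1.** *Let $u\in L^1(T,X^*)$, $h\in L^1(T)$, $\lambda\in\,]0,1[$ and $\delta>0$. There is a measurable set $E\subset T_0$ with $\int_E\eta\,d\mu\le\lambda$ such that $\theta:=1_E+\lambda1_{T\setminus T_0}$ satisfies*
$$\int_T\theta h\,d\mu=\lambda\int_Th\,d\mu,\qquad \Big\|\int_T(\theta-\lambda)u\,d\mu\Big\|\le\delta,\qquad \|\theta u\|_w\le\lambda\|u\|_w+\delta .$$

*Proof.* Choose a simple function $s=\sum_{i\le n}u_i1_{B_i}$, with disjoint sets $B_i$ of finite measure, such that $\|u-s\|_1\le\delta/2$. By Lyapunov's theorem [4, Chapter IX], the $\mathbb R^{n+2}$-valued measure
$$m(E):=\int_E(h,\eta,1_{B_1},\dots,1_{B_n})\,d\mu,\qquad E\subset T_0,$$
has convex range. Take $E$ with $m(E)=\lambda m(T_0)$.

The assertions on $\eta$ and $h$ follow. Moreover, $\int_{B_i}\theta\,d\mu=\lambda\mu(B_i)$ for each $i$. Hence $\int_T(\theta-\lambda)s\,d\mu=0$ and $\|\theta s\|_w=\lambda\|s\|_w$. Replacing $s$ by $u$ costs at most $\delta$ in each relation. □

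For $R>0$, set
$$S_R:=\{\gamma\in L^1(T,X^*):\ \|\gamma\|_w\le R,\ J(\gamma)\le R\}.$$

**Proposition 3.2.** *Let $f$ be normalized, and let $U\subset X^*$ be an open set contained in $\operatorname{cl}\{\int_T\gamma\,d\mu:\gamma\in S_R\}$. Then each $x^*\in U$ is the weak integral of a strongly measurable $\gamma\in L^1_w(T,X^*)$ with $J(\gamma)\le R$. In particular, $\Phi_f\le R$ on $U$.*

*Proof.* Fix $\rho>0$ with $x^*+\rho B_{X^*}\subset U$, and put $\lambda_k:=2^{-k}$. The proof has three steps.

*Step 1. The iteration.* We construct $\gamma_k\in L^1(T,X^*)$, $k\ge1$, such that
$$J(\gamma_k)\le R,\qquad \|e_k\|\le\lambda_k\rho,\qquad\text{where } e_k:=x^*-\int_T\gamma_k\,d\mu. \tag{9}$$
The hypothesis provides $\gamma_1\in S_R$. Given $\gamma_k$, the point
$$y_k^*:=x^*+\frac{1-\lambda_k}{\lambda_k}\,e_k$$
belongs to $x^*+\rho B_{X^*}$ and satisfies
$$(1-\lambda_k)\int_T\gamma_k\,d\mu+\lambda_ky_k^*=x^*. \tag{10}$$
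Choose $\zeta_k\in S_R$ with $\|\int_T\zeta_k\,d\mu-y_k^*\|\le\rho/4$. Apply Lemma 3.1 with
$$u=\zeta_k-\gamma_k,\qquad h(t)=f_t^*(\zeta_k(t))-f_t^*(\gamma_k(t)),\qquad \lambda=\lambda_k,\qquad \delta=\lambda_k\rho/4 .$$
Let $E_k$ and $\theta_k$ be the resulting set and function, and define
$$\gamma_{k+1}:=(1-\theta_k)\gamma_k+\theta_k\zeta_k .$$
By convexity of $f_t^*$,
$$J(\gamma_{k+1})\le J(\gamma_k)+\int_T\theta_kh\,d\mu=(1-\lambda_k)J(\gamma_k)+\lambda_kJ(\zeta_k)\le R .$$
By (10), $\|e_{k+1}\|\le\lambda_k\rho/4+\delta=\lambda_{k+1}\rho$. This proves (9) for $k+1$.

*Step 2. Summability.* Put $M_k:=\|\gamma_k\|_w+R+\rho$. Lemma 3.1 gives $\|\gamma_{k+1}-\gamma_k\|_w\le\lambda_kM_k$, and so $M_{k+1}\le(1+\lambda_k)M_k$. Therefore $(M_k)$ is bounded and
$$\sum_k\|\gamma_{k+1}-\gamma_k\|_w<+\infty. \tag{11}$$

*Step 3. Pointwise convergence.* On $T_0$, the functions $\gamma_{k+1}$ and $\gamma_k$ differ only on $E_k$, and $\sum_k\int_{E_k}\eta\,d\mu\le1$. By the Borel–Cantelli lemma, $(\gamma_k(t))$ is eventually constant for a.e. $t\in T_0$.

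On an atom $A$, each $\gamma_k$ is a.e. equal to a constant $c_k$, and $\mu(A)\|c_{k+1}-c_k\|\le\|\gamma_{k+1}-\gamma_k\|_w$. So $(c_k)$ converges by (11).

Thus $(\gamma_k)$ converges a.e. in norm to a strongly measurable function $\gamma$. Fatou's lemma gives, for $x\in B_X$,
$$\int_T|\langle\gamma-\gamma_k,x\rangle|\,d\mu\le\sum_{j\ge k}\|\gamma_{j+1}-\gamma_j\|_w .$$
Hence $\gamma\in L^1_w(T,X^*)$, and $\int_T\gamma\,d\mu=x^*$ by (9) and (11). Since the functions $f_t^*$ are lsc and nonnegative, Fatou's lemma also gives $J(\gamma)\le R$. □

## 4. Characterization of the conjugate and the ε-subdifferential of $I_f$

We first give a classical integrand to which the continuity conditions of [2] and [7] do not apply.

**Example 4.1.** Let $T=[0,1]$ with Lebesgue measure and $X=L^2(0,1)$, functions being extended by zero. Put
$$f_t(x):=\Big(\sup_{r>0}\frac1{2r}\int_{t-r}^{t+r}|x(s)|\,ds\Big)^2 .$$
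Rational radii suffice, so $f$ is a convex normal integrand. The differentiation and maximal theorems give $\|x\|^2\le I_f(x)\le C\|x\|^2$. However, $\operatorname{dom}f_t$ is a subspace that misses $s\mapsto|s-t|^{-1/4}$, so no $f_t$ has a continuity point in its domain. The next theorem gives $(I_f)^*=\Phi_f$ on all of $X^*$.

**Theorem 4.2.** *Let $X$ be a separable reflexive Banach space, and let $f$ be a convex normal integrand satisfying (H) and (3). Then*
$$(I_f)^*(x^*)=\Phi_f(x^*)\quad\text{for all }x^*\in\operatorname{int}\operatorname{dom}(I_f)^* .$$
*In particular, this holds whenever $I_f$ is real-valued.*

*Proof.* We may assume that $f$ is normalized and that the interior is nonempty. Being lsc and convex on a Banach space, $(I_f)^*$ is bounded above by some $c$ on an open ball $U$ with center $x_0^*$ and radius $r$. Let
$$S:=\Big\{\gamma\in L^1(T,X^*):\ J(\gamma)\le c+1,\ \Big\|\int_T\gamma\,d\mu-x_0^*\Big\|\le r\Big\}.$$
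Since $\operatorname{cl}\Phi^s_f=(I_f)^*$, the integrals of the elements of $S$ are dense in $U$.

For $\gamma\in S$ and $x\in\operatorname{dom}I_f$, Fenchel's inequality gives
$$\langle\gamma(t),x\rangle^+\le f_t^*(\gamma(t))+|f_t(x)|\quad\text{a.e.}$$
Using $|s|=2s^+-s$, we obtain
$$\int_T|\langle\gamma,x\rangle|\,d\mu\le2(c+1)+2\int_T|f_t(x)|\,d\mu+(\|x_0^*\|+r)\|x\| .$$
(Under continuity of $I_f$, a related estimate appears in the proof of [2, Theorem 2].) So the operators $x\mapsto\langle\gamma(\cdot),x\rangle$ from $X$ to $L^1(T)$, for $\gamma\in S$, are pointwise bounded on $\operatorname{dom}I_f$. By (3), they are pointwise bounded on $X$.

The Banach–Steinhaus theorem yields $S\subset S_R$ for some $R$. Then $\Phi_f\le R$ on $U$ by Proposition 3.2, and Lemma 2.2 gives (4). The last assertion follows from Lemma 2.1. □

Without (3), formula (4) is governed by the stability of coercivity under perturbations measured in $\|\cdot\|_\pi$.

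**Theorem 4.3.** *Let $X$ be a separable reflexive Banach space, and let $f$ be a convex normal integrand satisfying (H). The following assertions are equivalent.*

(i) *The set $\operatorname{int}\operatorname{dom}(I_f)^*$ is nonempty and (4) holds.*

(ii) *The set $\operatorname{dom}\Phi_f$ is not meager in $X^*$.*

(iii) *There are $x_0^*\in X^*$ and $r,R>0$ such that, for all $x\in X$ and $z\in L^\infty_\pi(T,X)$,*
$$\tilde I_f(x+z)\ge\langle x_0^*,x\rangle+r\|x\|-R(1+\|z\|_\pi).$$

*Proof.* By (6), normalization changes only $x_0^*$ and $R$ in (iii), so we assume that $f$ is normalized. The implication (i) ⇒ (ii) is Baire's theorem.

(ii) ⇒ (iii). The sets
$$C_R:=\Big\{\int_T\gamma\,d\mu:\ \gamma\in L^1_w(T,X^*),\ \|\gamma\|_w\le R,\ J(\gamma)\le R\Big\},\qquad R\in\mathbb N,$$
cover $\operatorname{dom}\Phi_f$. Hence some $\operatorname{cl}C_R$ contains a ball $x_0^*+rB_{X^*}$. For $\gamma$ as in the definition of $C_R$, Fenchel's inequality and (6) give
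$$\tilde I_f(x+z)\ge\Big\langle\int_T\gamma\,d\mu,\,x\Big\rangle-R\|z\|_\pi-R .$$
Taking the supremum over $\gamma$ proves (iii).

(iii) ⇒ (i). Let $K:=\{\gamma\in L^1(T,X^*):\|\gamma\|_w\le R\}$ and
$$\Psi(x^*):=\inf\Big\{J(\gamma):\ \gamma\in K,\ \int_T\gamma\,d\mu=x^*\Big\}.$$
The function $\Psi$ is convex, nonnegative and proper. The origin is interior to $K$ in $L^1(T,X^*)$, and $J(0)$ is finite. Fenchel's duality theorem [15, Section 2.8], with (7) and (8), therefore gives
$$\Psi^*(x)=\sup_{\gamma\in K}\Big\{\int_T\langle\gamma,x\rangle\,d\mu-J(\gamma)\Big\}=\min_{z\in L^\infty(T,X)}\big\{\tilde I_f(x+z)+R\|z\|_\pi\big\}.$$
By (iii), $\Psi^*(x)\ge\langle x_0^*,x\rangle+r\|x\|-R$. Thus $\operatorname{cl}\Psi=\Psi^{**}\le R$ on $x_0^*+rB_{X^*}$.

This ball consequently lies in the closure of the set of integrals of elements of $S_{R+1}$. Proposition 3.2 and Lemma 2.2 yield (i). □

We turn to subdifferentials. For $x\in\operatorname{dom}I_f$ and $\gamma\in L^1_w(T,X^*)$, the function $f_t(x)+f_t^*(\gamma(t))-\langle\gamma(t),x\rangle$ is nonnegative. Integrating it shows that, for $\varepsilon\ge0$,
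$$W_\varepsilon(x)=\Big\{\int_T\gamma\,d\mu:\ \gamma\in L^1_w(T,X^*),\ I_f(x)+J(\gamma)\le\int_T\langle\gamma,x\rangle\,d\mu+\varepsilon\Big\}. \tag{12}$$

**Corollary 4.4.** *Let $X$ be separable and reflexive, and let $f$ satisfy (H) and either (3) or the conditions of Theorem 4.3. Put $D:=\operatorname{int}\operatorname{dom}(I_f)^*$ and let $x\in\operatorname{dom}I_f$.*

(i) *The inclusions (5) hold for every $\varepsilon>0$.*

(ii) *For every $\varepsilon\ge0$,*
$$D\cap\partial_\varepsilon I_f(x)=D\cap\bigcap_{\delta>0}W_{\varepsilon+\delta}(x).$$

(iii) *If $I_f$ is coercive, then*
$$\min_XI_f=\sup\Big\{\int_T\inf_{y\in X}\big(f_t(y)-\langle\gamma(t),y\rangle\big)\,d\mu:\ \gamma\in L^1_w(T,X^*),\ \int_T\gamma\,d\mu=0\Big\}.$$

*Proof.* Set $e(x^*):=I_f(x)+(I_f)^*(x^*)-\langle x^*,x\rangle$. By (4) and (12),
$$D\cap\{e<\varepsilon\}\subset W_\varepsilon(x)\subset\{e\le\varepsilon\}=\partial_\varepsilon I_f(x).$$
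This proves (ii).

For (i), let $x^*\in\operatorname{int}\partial_\varepsilon I_f(x)$, so that $x^*\in D$. Since $I_f\in\Gamma_0(X)$, we have $\inf e=0$, and there is $y^*$ with $e(y^*)<\varepsilon$. The point $x^*$ is a convex combination, with positive weights, of $y^*$ and a point of $\partial_\varepsilon I_f(x)$. Thus $e(x^*)<\varepsilon$ and $x^*\in W_\varepsilon(x)$.

Assertion (iii) is (4) at $x^*=0$. The minimum is attained by reflexivity. □

When $\mu$ is a probability, (iii) says that there is no duality gap for the nonanticipativity multipliers of Rockafellar and Wets [12], provided weakly integrable multipliers are admitted.

**Corollary 4.5.** *Let $X$ be separable and reflexive. Let $F:T\rightrightarrows X^*$ be measurable, with nonempty closed convex values, and suppose that the support function $\sigma_{F(\cdot)}(x)$ is integrable for each $x\in X$. Then $\texttt{w-}\!\int_TF\,d\mu$ contains the interior of its closure.*

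*Proof.* For $f_t:=\sigma_{F(t)}$, the function $\Phi_f$ is the indicator of this integral, and $(I_f)^*=\operatorname{cl}\Phi_f$ is the indicator of its closure. Apply Theorem 4.2. □

**Remark 4.6.** Strong integrals do not suffice in (4); compare [3, Example 1] and [7, Example 4.6]. Take $T=\mathbb N$ with counting measure, $X=\ell^2$ and $f_n(x)=x_n^2$. Then $I_f=\|\cdot\|^2$, while $\operatorname{dom}\Phi_f^s=\ell^1$.

Density of the affine hull does not suffice in (3) either. On $\ell^2\times\ell^2$, with $T=\{1,2\}$, take
$$f_1(u,v):=\sum_nn^2u_n^2,\qquad f_2(u,v):=\sum_n(nu_n+v_n)^2 .$$
Then $\operatorname{dom}I_f$ is a dense subspace and $I_f\ge\|\cdot\|^2/3$, so $(I_f)^*$ is finite everywhere. However, $(p,q)\in\operatorname{dom}f_1^*$ forces $q=0$, and $(p,q)\in\operatorname{dom}f_2^*$ forces $p_n=nq_n$. Hence $\Phi_f(p,q)=+\infty$ unless $(nq_n)\in\ell^2$.

## 5. Characterization of reflexivity and sharpness of the formulas

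The integrands constructed below are defined on $[0,1]$ with Lebesgue measure. They are countable sums or suprema of Carathéodory functions, and hence jointly measurable. We start from a triangular form of the usual Dvoretzky–Rogers construction of functions with small weak norm and large values (cf. [10]).

**Lemma 5.1.** *Let $X$ be infinite-dimensional and let $\kappa_k>0$, $k\ge1$. There are simple functions $g_k:[0,1]\to X^*$ and $w_k:[0,1]\to B_X$ such that $\|g_k\|_w\le\kappa_k$ and, for all $t$,*
$$\|g_k(t)\|=9^k,\qquad \langle g_k(t),w_k(t)\rangle\ge\tfrac34\,9^k,\qquad \langle g_k(t),w_j(t)\rangle=0\quad(j<k).$$

*Proof.* Suppose that $w_1,\dots,w_{k-1}$ have been chosen. The annihilator of their finitely many values is an infinite-dimensional closed subspace of $X^*$. By [5], it contains an unconditionally convergent series $\sum_iu_i$ of nonzero terms with $\sum_i\|u_i\|=+\infty$. In particular,
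$$c:=\sup_{x\in B_X}\sum_i|\langle u_i,x\rangle|<+\infty .$$
Choose $n$ with $s:=\sum_{i\le n}\|u_i\|\ge9^kc/\kappa_k$. Divide $[0,1]$ into $n$ intervals of lengths $\|u_i\|/s$. On the $i$-th interval, put $g_k:=9^ku_i/\|u_i\|$, and let $w_k$ be a point of $B_X$ at which $u_i$ is at least $\frac34\|u_i\|$. Then $\|g_k\|_w\le9^kc/s\le\kappa_k$. □

**Theorem 5.2.** *For a separable Banach space $X$, the following assertions are equivalent.*

(i) *$X$ is reflexive.*

(ii) *Formula (4) holds for every complete $\sigma$-finite measure space and every convex normal integrand with $I_f$ real-valued.*

(iii) *For Lebesgue measure on $[0,1]$, one has $\Phi_f(0)<+\infty$ for every convex normal integrand with $I_f$ real-valued and coercive.*

*Proof.* Theorem 4.2 gives (i) ⇒ (ii), and (ii) ⇒ (iii) is immediate. We suppose that $X$ is not reflexive and disprove (iii).

*Step 1. Two sequences.* These are of the kind used by James [9]. By Riesz's lemma, choose $x^{**}\in B_{X^{**}}$ at distance greater than $1/2$ from $X$. Let $(x_j)$ be dense in $X$. The norm of $x^{**}$ on the annihilator of $x_1,\dots,x_k$ equals its distance to their span. So there is $v_k\in B_{X^*}$, vanishing at $x_1,\dots,x_k$, with $\langle x^{**},v_k\rangle>1/2$.

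The sequence $(v_k)$ is weak\* null. By Goldstine's theorem, for each $N$ there is $y_N\in B_X$ with
$$\langle v_k,y_N\rangle>\tfrac12\qquad(k\le N).$$

*Step 2. The integrand.* Apply Lemma 5.1 with $\sum_k\kappa_k\le1/16$, and define
$$f_t(x):=\tfrac18\|x\|+\sup_k\langle v_k+g_k(t),x\rangle,\qquad q_t(x):=\sum_k|\langle g_k(t),x\rangle| .$$
We have $\int_0^1q_t(x)\,dt\le\|x\|/16$. Since $\sup_k\langle v_k,x\rangle\ge0$,
$$\tfrac18\|x\|-q_t(x)\le f_t(x)\le\tfrac98\|x\|+q_t(x). \tag{13}$$
Hence $\|x\|/16\le I_f(x)\le2\|x\|$, so $I_f$ is real-valued and coercive.

*Step 3. A pointwise estimate.* Put $z(t):=\sum_j3^{-j}w_j(t)$. Then $\|z(t)\|\le1/2$ and
$$\langle g_k(t),z(t)\rangle\ge\tfrac34\,3^k-9^k\sum_{j>k}3^{-j}=\tfrac14\,3^k .$$
Let $\tau_N:=2\cdot3^{-N}$ and $\xi_N(t):=-y_N-\tau_Nz(t)$. We claim that, for all $k$,
$$\langle v_k+g_k(t),\xi_N(t)\rangle\le-\tfrac12+\tfrac12\tau_N+q_t(y_N).$$
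For $k\le N$, this follows from $\langle v_k,y_N\rangle>1/2$. For $k>N$, it follows from $|\langle v_k,y_N\rangle|\le1$ and $\tau_N\langle g_k(t),z(t)\rangle\ge3/2$. Consequently,
$$f_t(\xi_N(t))\le-\tfrac38+\tau_N+q_t(y_N). \tag{14}$$

*Step 4. Conclusion.* Let $\gamma\in L^1_w([0,1],X^*)$ satisfy $J(\gamma)<+\infty$. Since $f_t$ is sublinear, $\langle\gamma(t),\cdot\rangle\le f_t$ for a.e. $t$. Evaluating at $-y_N$ and at $\xi_N(t)$, and using (13) and (14), we get
$$-\langle\gamma(t),y_N\rangle\le q_t(y_N)+\min\Big\{\tfrac98,\ -\tfrac38+\tau_N\big(1+\|\gamma(t)\|\big)\Big\}.$$
The minimum is measurable because $X$ is separable. It is uniformly bounded and tends pointwise to $-3/8$. By dominated convergence,
$$\liminf_N\Big\langle\int_0^1\gamma\,dt,\,y_N\Big\rangle\ge\frac38-\frac1{16}=\frac5{16}.$$
Thus $\|\int_0^1\gamma\,dt\|\ge5/16$, and $\Phi_f(0)=+\infty$. □

In this example, $\Phi_f=+\infty$ on a whole neighborhood of the origin. So the replacement of weak\* closures by norm closures, noted for reflexive spaces in [7, Remark 4.5], is possible in no other separable Banach space.

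Finally, we show that Theorem 4.2 gives, in general, all the points that weak integrals can reach, and that its infimum need not be a minimum.

**Theorem 5.3.** *Let $X$ be an infinite-dimensional separable reflexive Banach space, and let $T=[0,1]$ with Lebesgue measure.*

(i) *There is a nonnegative convex normal integrand for which $I_f$ is an equivalent norm and, for every $\varepsilon\ge0$, the set $W_\varepsilon(0)$ is exactly the open unit ball of the dual norm. In particular, (4) fails at every boundary point of $\operatorname{dom}(I_f)^*$.*

(ii) *There is a nonnegative convex normal integrand for which $I_f$ and $(I_f)^*=\Phi_f$ are real-valued and, for each $x\in X$, one has $\partial f_t(x)=\emptyset$ for a.e. $t$. The infimum in (2) is attained for no $x^*$, and (5) fails for $\varepsilon=0$.*

*Proof.* Apply Lemma 5.1 with $\sum_k\kappa_k\le1$. We first prove an auxiliary claim.

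Fix $t$, a continuous convex function $\varphi:X\to\mathbb R$, real numbers $c_k$, and $b_k\in X^*$ with $\sum_k\|b_k\|\le1$. Put
$$\psi(x):=\varphi(x)+\sum_k\big|\langle g_k(t)+b_k,x\rangle-c_k\big| .$$
*If no term of this series vanishes at $x$, then $\partial\psi(x)=\emptyset$.*

We may assume that $\psi(x)$ is finite. Let $L$ be a Lipschitz constant of $\varphi$ near $x$, and let $\sigma_k$ be the sign of $\langle g_k(t)+b_k,x\rangle-c_k$. For $j>k$, the functional $g_j(t)$ annihilates $w_k(t)$. Hence, for each $k$ and all small $s>0$,
$$\frac{\psi(x-s\sigma_kw_k(t))-\psi(x)}{s}\le L+1+\sum_{j<k}9^j-\tfrac34\,9^k\le L+1-\tfrac58\,9^k .$$
A subgradient $u$ would bound these quotients below by $-\|u\|$, which is impossible for large $k$. The claim follows.

(i) Choose $x_n^*\in B_{X^*}$ separating the points of $X$, and put $b(t):=\sum_{n\ge1}(t/2)^nx_n^*$, so that $\|b(t)\|\le1$. Define
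$$f_t(x):=\|x\|+\sum_k|\langle g_k(t)+\kappa_kb(t),x\rangle| .$$
Then $I_f$ is a norm with $\|\cdot\|\le I_f\le3\|\cdot\|$.

Let $x\ne0$. The function $\langle b(\cdot),x\rangle$ is analytic and nonconstant, while $\langle g_k(\cdot),x\rangle$ takes finitely many values. So, for a.e. $t$, no term of the series vanishes. By the claim, $\partial f_t(x)=\emptyset$ for a.e. $t$.

Since $f_t$ is sublinear, $W_\varepsilon(0)=\operatorname{dom}\Phi_f$ for every $\varepsilon\ge0$. This set lies in the closed dual unit ball $\operatorname{dom}(I_f)^*$, and it contains the open ball by Theorem 4.2.

Suppose that a point $x^*$ of the dual unit sphere is the weak integral of some $\gamma$ with $\langle\gamma(t),\cdot\rangle\le f_t$ a.e. By reflexivity, $\langle x^*,x\rangle=I_f(x)$ for some $x\ne0$. This forces $\langle\gamma(t),x\rangle=f_t(x)$ a.e., and hence $\gamma(t)\in\partial f_t(x)$ a.e., a contradiction.

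(ii) Define
$$f_t(x):=\|x\|+\|x\|^2+\sum_k|\langle g_k(t),x\rangle-\kappa_kt| .$$
Then $\|x\|^2\le I_f(x)\le(1+\|x\|)^2$. So $(I_f)^*$ is real-valued, and it equals $\Phi_f$ by Theorem 4.2. For fixed $x$, each term of the series vanishes for only finitely many $t$. The claim gives $\partial f_t(x)=\emptyset$ a.e., and thus $W_0(x)=\emptyset$ for all $x$.

Every $x^*\in X^*$ belongs to $\partial I_f(x)$ for some $x$, because $I_f-x^*$ is coercive and $X$ is reflexive. If the infimum defining $\Phi_f(x^*)$ were attained, then (12) would give $x^*\in W_0(x)$, which is impossible.

Lastly, $I_f$ is the sum of $\|\cdot\|$ and a continuous convex function. Hence $\partial I_f(0)$ contains a translate of $B_{X^*}$, although $W_0(0)=\emptyset$. □

## References

[1] C. Castaing, M. Valadier: *Convex Analysis and Measurable Multifunctions*, Lecture Notes in Mathematics 580, Springer, Berlin (1977).

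[2] R. Correa, A. Hantoute, P. Pérez-Aros: *Characterizations of the subdifferential of convex integral functions under qualification conditions*, J. Funct. Analysis 277 (2019) 227–254. Numbering refers to arXiv:1804.10705.

[3] R. Correa, A. Hantoute, P. Pérez-Aros: *Qualification conditions-free characterizations of the ε-subdifferential of convex integral functions*, Appl. Math. Optim. 83 (2021) 1709–1737. Numbering refers to arXiv:1804.00621.

[4] J. Diestel, J. J. Uhl, Jr.: *Vector Measures*, American Mathematical Society, Providence (1977).

[5] A. Dvoretzky, C. A. Rogers: *Absolute and unconditional convergence in normed linear spaces*, Proc. Nat. Acad. Sci. USA 36 (1950) 192–197.

[6] J. G. Garrido, P. Pérez-Aros, E. Vilches: *Integral functionals on nonseparable Banach spaces with applications*, arXiv:2208.00507 (2022).

[7] A. Hantoute, A. Jourani: *Subdifferential and conjugate calculus of integral functions with and without qualification conditions*, J. Convex Analysis 30 (2023) 17–45.

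[8] A. D. Ioffe, V. L. Levin: *Subdifferentials of convex functions*, Trans. Moscow Math. Soc. 26 (1972) 1–72.

[9] R. C. James: *Weak compactness and reflexivity*, Israel J. Math. 2 (1964) 101–119.

[10] L. Janicka, N. J. Kalton: *Vector measures of infinite variation*, Bull. Acad. Polon. Sci. 25 (1977) 239–241.

[11] R. T. Rockafellar: *Convex integral functionals and duality*, in: *Contributions to Nonlinear Functional Analysis*, Academic Press, New York (1971) 215–236.

[12] R. T. Rockafellar, R. J.-B. Wets: *Nonanticipativity and $L^1$-martingales in stochastic optimization problems*, Math. Programming Study 6 (1976) 170–187.

[13] R. A. Ryan: *Introduction to Tensor Products of Banach Spaces*, Springer, London (2002).

[14] J. J. Uhl, Jr.: *The range of a vector-valued measure*, Proc. Amer. Math. Soc. 23 (1969) 158–163.

[15] C. Zălinescu: *Convex Analysis in General Vector Spaces*, World Scientific, Singapore (2002).
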